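# Recurrent Neural Networks and Time-Uniform Approximation of Bayesian Filters without Stationarity or Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when one finite recurrent neural network can follow a Bayesian filter to a prescribed accuracy for all time. Bishop and Bonilla gave such a bound for finite-dimensional, exponentially contracting filters driven by stationary observations. For models with regular, locally nondegenerate densities, we replace these three hypotheses by a necessary and sufficient condition: networks approximate the whole filtering distribution uniformly in time exactly when networks can track the signal coarsely. This covers unstable nonlinear signals in non-Gaussian noise. For a class of Gaussian-noise models, the network size is polynomial in the inverse accuracy. For stationary models no regularity is needed, and one recurrent unit suffices. An example shows that the nondegeneracy cannot be dropped.

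## 1 INTRODUCTION

A Bayesian filter returns the conditional law of a hidden signal $X_t$ given observations $Y_1,\dots,Y_t$. Outside a few special models this law has no finite parametrisation. A recurrent neural network (RNN) has finitely many states and fixed weights, and in an online application it must run indefinitely. We ask when its error relative to the filter can be made small at all times at once.

Theorem 2 of Bishop and Bonilla (2023) gives a positive answer under three hypotheses. The filter is a finite-dimensional Lipschitz recursion, this recursion contracts exponentially in mean square, and the observations are stationary. Those authors argue that unstable signals rule out much weaker hypotheses. They also suggest that exponential ergodicity of the signal should be sufficient.

**Summary of contributions**: Firstly, for stationary models, and for ergodic signals with positive likelihoods, we remove all hypotheses on the filter recursion and use only one recurrent unit (Theorem 1). Secondly, our main result removes stationarity as well. Under a one-step regularity condition on the model, time-uniform approximation of the filter is equivalent to coarse tracking of the signal (Theorem 2). This applies to unstable nonlinear models (Corollary 1). A direct argument also covers unstable Kalman filters with singular signal noise (Corollary 2). Thirdly, we construct a uniformly ergodic model with i.i.d. observations whose filter no ReLU network can follow (Theorem 3). Thus instability is not in itself an obstruction, and ergodicity is not in itself sufficient.

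**Background and related work**: Finite-horizon neural approximation of filters goes back to Lo (1994). Long-time bounds under contraction or stability conditions appear in Bishop (2022) and Chen et al. (2023). Sun et al. combine RNNs with a spectral method for stable nonlinear filtering problems. The closest antecedent of Theorem 1 is the $L^p$ universality theorem of Gonon and Ortega (2020), which handles functionals of a semi-infinite stationary input with a state dimension that depends on the accuracy.

More recently, Andrieu et al. (2026) analyse recurrent observers for deterministic systems on compact sets. Feng and Meng (2026) give horizon-free memory bounds for finite models with positive transitions. Park and Tu (2026) bound the time-averaged loss of finite-window prediction without ergodicity, although for unstable nonlinear models their bounds grow with the horizon.

Several of our tools have earlier sources. Comparing two copies of the signal on sets where the kernel is bounded below is a method of Kleptsyna and Veretennikov (2008) and Douc et al. (2010). Lemma 1 is a variant of it, and we claim no contribution to filter stability as such. Truncation to observation-dependent compact sets is used by Oudjane and Rubenthaler (2005) and Heine and Crisan (2008). Storing symbols in the digits of one unit follows Siegelmann and Sontag (1995). The model in Theorem 3 adapts the parity mechanism behind the example of Kaijser (1975).

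## 2 DISCRETE-TIME BAYESIAN FILTERING

Let $(X_t)_{t\ge0}$ be a Markov chain in $\mathbb R^d$ with kernel $\mathsf K$ and initial law $\mu$. Given the chain, the observations $Y_t\in\mathbb R^{d_y}$, $t\ge1$, are independent with Lebesgue densities $g(X_t,\cdot)$. For a measurable vector-valued function $\rho$, put
$$\mathcal Y_t=\sigma(Y_1,\dots,Y_t),\qquad \pi_t=\mathbf P(X_t\in\cdot\mid\mathcal Y_t),\qquad S_t=\pi_t(\rho).$$

We write $|\cdot|$ for the maximum norm, $\|U\|_2=(\mathbf E|U|^2)^{1/2}$, and $\|\nu\|_1=\sup_{|\varphi|\le1}\nu(\varphi)$. Suprema over time run over $t\ge1$. A sequence $(U_t)$ is *uniformly square integrable* if $\sup_t\|(|U_t|-R)_+\|_2\to0$ as $R\to\infty$.

**Assumption 1.** For each $t$, the variables $X_t$, $Y_t$ and $\rho(X_t)$ are square integrable.

Their moments may grow with $t$ at any rate.

## 3 RNN-BASED STATE ESTIMATORS

We use the architecture of Bishop and Bonilla (2023). With $\sigma(u)=\max(u,0)$ acting componentwise, $\mathbf s^{(0)}_t=Y_t$, and a deterministic initial state,
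$$\mathbf s_t^{(l)}=\sigma\Big(\mathbf W_{(l,l-1)}\mathbf s_t^{(l-1)}+\mathbf b_{(l)}+\sum_{k=l}^{L-1}\mathbf W_{(l,k)}\mathbf s_{t-1}^{(k)}\Big),\qquad 1\le l<L.$$
The output is an affine function of $\mathbf s_t^{(L-1)}$. We call $(S_t)$ *time-uniformly approximable* if for every $\epsilon>0$ some RNN has an output $\widehat S_t$ with
$$\sup_t\|S_t-\widehat S_t\|_2\le\epsilon. \tag{3.1}$$

Four elementary facts are used throughout.

**(N1)** Feedforward ReLU networks are globally Lipschitz. They are closed under composition, affine maps, maxima and minima, and they approximate continuous functions uniformly on compact sets (Leshno et al., 1993). By clipping, the bounded ones are dense in $L^2(\nu)$ for every Borel probability measure $\nu$.

**(N2)** Since $u=\sigma(u)-\sigma(-u)$, two units carry any real number exactly. Hence RNNs can be run in parallel or in series, can store the last $m$ inputs and outputs, and can implement any recursion $Z_t=G(Z_{t-1},Y_t)$ with $G$ feedforward.

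**(N3)** The unit $c_t=\sigma(c_{t-1}+1)$, $c_0=0$, is a clock, and $\sigma(1-|c_t-j|)=1_{\{t=j\}}$. For $b\in\{0,1\}$ and $|u|\le B$ we have $bu=\max(-Bb,\min(u,Bb))$. So bounded outputs can be switched on or off at finitely many given times.

**(N4)** There is a feedforward map $\Pi$ from $\mathbb R^n$ into the probability simplex with $\|\Pi(u)-w\|_{\ell^1}\le2\|u-w\|_{\ell^1}$ for every probability vector $w$. Namely, let the $i$th partial sum of $\Pi(u)$ be $\min(1,\sum_{j\le i}\sigma(u_j))$ for $i<n$, and $1$ for $i=n$. Then $\|\Pi(u)-\sigma(u)\|_{\ell^1}=|1-\sum_j\sigma(u_j)|$, which gives the bound.

## 4 APPROXIMATION THEOREMS

### 4.1 An Approximation Theorem for Stationary and Ergodic Models

**Theorem 1.** *Let Assumption 1 hold, together with one of the following.*

*(a) The law $\mu$ is invariant for $\mathsf K$.*

*(b) There is a square-integrable process $S^*$ such that $(Y_t,S_t^*)$ is stationary and $\|S_t-S_t^*\|_2\to0$.*

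*(c) The density $g$ is strictly positive, $\mathsf K$ has an invariant law $\lambda$ with $\|\mathsf K^t(x,\cdot)-\lambda\|_1\to0$ for every $x$, and $(\rho(X_t))$ is uniformly square integrable.*

*Then, for every $\epsilon>0$, the bound (3.1) is attained by a network with one recurrent unit,*
$$z_t=\gamma z_{t-1}+e(Y_t),\qquad z_0=0,\qquad\widehat S_t=\psi(z_t),\tag{4.1}$$
*where $0<\gamma<1$, and $e\ge0$ and $\psi$ are bounded feedforward networks. Conversely, if $(Y_t)$ is stationary and such networks exist for every $\epsilon$, then (b) holds.*

In (b) and in the converse, $S_t$ may be any square-integrable $\mathcal Y_t$-measurable target, such as a filter started from a wrong initial value.

*Proof.* We first show that for every $\epsilon>0$ there are $m$ and a bounded feedforward network $\varphi$ with
$$\limsup_t\|S_t-\varphi(Y_{t-m+1},\dots,Y_t)\|_2<\epsilon.\tag{4.2}$$

In case (b), choose $m$ with $\|S_m-S^*_m\|_2<\epsilon/2$. By (N1), choose $\varphi$ with $\|S_m-\varphi(Y_1,\dots,Y_m)\|_2<\epsilon/2$. By stationarity, $\|S_t^*-\varphi(Y_{t-m+1},\dots,Y_t)\|_2$ does not depend on $t\ge m$, and (4.2) follows.

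In case (a), extend the model to negative times and put $S_t^*=\mathbf E[\rho(X_t)\mid Y_j,\,j\le t]$. Then
$$\|S_t-S_t^*\|_2=\big\|\mathbf E[\rho(X_0)\mid Y_{-t+1},\dots,Y_0]-S_0^*\big\|_2\to0$$
by martingale convergence, so (b) holds.

In case (c), truncation lets us assume $|\rho|\le B$. We use two results of van Handel (2009, Sections 3 and 5), valid under the hypotheses on $g$ and $\mathsf K$ in (c). The law of the whole observation sequence under the prior $\mu$ has a density $D$ with respect to its law under $\lambda$. Also, $\|\pi_t^\mu-\pi_t^\lambda\|_1\to0$ almost surely under $\mu$, when both filters receive the same observations.

For any $\eta>0$, case (a) supplies $m$ and $|\varphi|\le B$ such that $\xi_t=|\pi_t^\lambda(\rho)-\varphi(Y_{t-m+1},\dots,Y_t)|^2$ has $\limsup_t\mathbf E^\lambda\xi_t\le\eta$. Therefore
$$\limsup_t\mathbf E^\mu\xi_t\le c\eta+4B^2\,\mathbf P^\mu(D>c).$$
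Taking $c$ large and then $\eta$ small gives (4.2).

We now build the network. Enlarge $m$ so that the bound in (4.2) holds for all $t\ge m$, and apply (N1) at the earlier times. This gives networks $\varphi_1,\dots,\varphi_m$, with a common bound $B$ and Lipschitz constant $L$, such that
$$\|S_t-\varphi_j(Y_{t-j+1},\dots,Y_t)\|_2\le\epsilon,\qquad j=\min(t,m).$$

In all three cases the law of $Y_t$ converges weakly. Hence there are disjoint compact cubes $A_1,\dots,A_n$, of side at most $\epsilon/L$, with
$$\sup_t\mathbf P\Big(Y_t\notin\bigcup_iA_i\Big)\le\frac{\epsilon^2}{4B^2m}.$$
To obtain them, take a grid on a large box whose faces are null for the limit law and for every $Y_t$, and shrink its cubes slightly.

For small $\eta$, the network $e(y)=1+\sum_i(i-1)\,\sigma(1-\operatorname{dist}(y,A_i)/\eta)$ takes values in $[1,n]$ and equals $i$ on $A_i$. Put $\gamma=1/(2n+1)$, so that $n\gamma/(1-\gamma)=1/2$. Since $z_t\ge0$, the recursion (4.1) is one ReLU unit.

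Suppose $Y_{t-l}\in A_{i_l}$ for $0\le l<j$, and put $i_l=0$ for $j\le l<m$. Then
$$z_t\in\sum_{l<m}\gamma^li_l+[0,\gamma^{m-1}/2].$$
These intervals are disjoint for distinct words, because everything after digit $l$ contributes at most $\gamma^l/2$. Let $\psi$ be piecewise linear, bounded by $B$, and equal on each such interval to $\varphi_j$ evaluated at the centres of the corresponding cubes. Quantisation costs at most $\epsilon$, and the event that one of the last $j$ observations misses the cubes costs at most $\epsilon$. The total error is at most $3\epsilon$.

For the converse, extend $Y$ to negative times. The output of (4.1) is within $O(\gamma^t)$ of the stationary process $\psi(\sum_{l\ge0}\gamma^le(Y_{t-l}))$. Two such processes, for accuracies $\epsilon$ and $\epsilon'$, are within $\epsilon+\epsilon'$ in $L^2$. Their limit as $\epsilon\to0$ is the required $S^*$. ∎

Case (b) recovers the earlier time-uniform theorem. There $S_t=\Psi(S_{t-1},Y_t)$ with $Y$ stationary, and $t$ steps contract mean-square distances by $C\kappa^t$ with $\kappa<1$. As in the original proof, we apply this contraction to random initial points as well as deterministic ones. The solutions started from $s_0$ at times $-n$ and $-n-1$ then differ at time $t$ by at most $C\kappa^{t+n}\|\Psi(s_0,Y_1)-s_0\|_2$. They converge to a process $S^*$ satisfying (b).

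A bounded set of initial values $s_0$ can be handled by one network. Take a finite $\epsilon$-net, run the corresponding networks in parallel, and let the initial state select an output. Unbounded sets cannot be covered in general if $s_0$ enters the network affinely, as it does in the original proof. For $\Psi(s,y)=\frac12\sin s$, the mean of the first network output is asymptotically affine in $s_0$, while the target oscillates.

### 4.2 Coarse Tracking and Time-Uniform Approximation Error Bounds

We now drop stationarity and ergodicity, and ask instead for regularity of the model near its own trajectory. Let
$$U_t(R)=\{(x,x',Y_t):\ |x-X_{t-1}|\le R,\ |x'-X_t|\le R\}.$$
A continuous function $\varphi$ of some of the variables $(x,x',y)$ is *tame* if, for all $R,\delta>0$, there is a feedforward network $\widehat\varphi$ of the same variables with
$$\sup_t\mathbf P\Big(\sup_{U_t(R)}|\varphi-\widehat\varphi|>\delta\Big)\le\delta .$$
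We apply this to a transition density $k(x,x')$, to $g(x',y)$ and to $\rho(x')$. Let $G_t(R,a)$ be the event that
$$a\le k\le1/a\ \text{ and }\ g\le1/a\ \text{ on }U_t(R),\qquad g(X_t,Y_t)\ge a .$$

**Assumption 2.** The kernel $\mathsf K$ has a Lebesgue density $k$, and $k$ and $g$ are continuous and tame. For all $R,\delta>0$ there is $a\in(0,1)$ with $\inf_t\mathbf P(G_t(R,a))\ge1-\delta$.

This assumption does not involve the filter, and $g$ may vanish. It holds whenever $k>0$ and $g$ are continuous and the laws of $(X_t,Y_t)$ are tight. Indeed, $U_t(R)$ then lies in a fixed compact set with high probability, and $\mathbf P(g(X_t,Y_t)<a,\ |Y_t|\le r)\le a(2r)^{d_y}$. Section 4.4 verifies it for models that escape to infinity.

To approximate $\pi_t$ itself we need an output format. A *histogram network* is an RNN with output $(Z_t,w_t)$, where $Z_t\in\mathbb R^d$ and $w_t$ is a probability vector, together with a fixed partition of some cube $[-R,R]^d$ into congruent cubes $D_1,\dots,D_n$. It represents the law
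$$\widehat\pi_t=\sum_iw_t^i\,\mathrm{Uniform}(Z_t+D_i).$$

**Theorem 2 (main result).** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) For every $\delta>0$ there are an RNN output $Z_t$ and $R<\infty$ with*
$$\sup_t\mathbf P(|X_t-Z_t|>R)\le\delta.\tag{4.3}$$

*(ii) For every $\epsilon>0$ there is a histogram network with $\sup_t\mathbf E\|\pi_t-\widehat\pi_t\|_1\le\epsilon$.*

*If these hold and $\rho$ is tame, the following are also equivalent.*

*(iii) For every $\delta>0$ there are an RNN output $Z_t$ and $R<\infty$ with $\sup_t\|(|\rho(X_t)-Z_t|-R)_+\|_2\le\delta$.*

*(iv) The statistic $S_t=\pi_t(\rho)$ is time-uniformly approximable, and the optimal errors $\rho(X_t)-S_t$ are uniformly square integrable.*

In particular, suppose that a single RNN has $\sup_t\mathbf E|X_t-Z_t|^p<\infty$ for some $p>2$, however large the bound. Then RNNs approximate both the filtering distribution and the conditional mean to every accuracy, for all time.

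We call a pair $(Z,R)$ satisfying (4.3) a *$\delta$-tracker*. For $1\le\tau<t$, let $Q$ be the conditional law of $(X_\tau,\dots,X_t)$ given $\mathcal Y_t$. Its density is proportional to $p_\tau(x_\tau)\Lambda(x)$, where
$$p_\tau(x)=\int k(x',x)\,\pi_{\tau-1}(dx'),\qquad\Lambda(x)=g(x_\tau,Y_\tau)\prod_{j=\tau+1}^tk(x_{j-1},x_j)\,g(x_j,Y_j).$$
Let $\beta_{\tau,t}$ be the $\|\cdot\|_1$ distance between the $Q$-law of $(x_\tau,x_t)$ and the product of its marginals.

**Lemma 1.** *If $(Z,R)$ is a $\delta$-tracker and $\inf_t\mathbf P(G_t(2R,a))\ge1-\delta$, then for all $\tau,m\ge1$,*
$$\mathbf E\,\beta_{\tau,\tau+m}\le20\delta+2(1-a^4)^{m/2}.$$

*Proof.* Put $t=\tau+m$. For two paths $x,x'$ and $\tau<j\le t$, let
$$A_j=k(x_{j-1},x_j)\,k(x'_{j-1},x'_j),\qquad B_j=k(x_{j-1},x'_j)\,k(x'_{j-1},x_j).$$
The density of $Q\otimes Q$ is $\prod_jA_j$ times a factor that is symmetric in each pair $(x_j,x'_j)$. Telescoping gives
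$$\prod_jA_j=\prod_j(A_j-B_j)_++\sum_j\Big[\prod_{i<j}(A_i-B_i)_+\Big]\min(A_j,B_j)\prod_{i>j}A_i .$$

Exchanging $x_i$ and $x_i'$ for all $i\ge j$ preserves Lebesgue measure and the $j$th summand. It reverses the sign of $\varphi(x_\tau,x_t)-\varphi(x_\tau,x'_t)$. So only the first product contributes to the integral of this difference. Taking the supremum over $|\varphi|\le1$ gives
$$\beta_{\tau,t}\le2\int\prod_j(1-B_j/A_j)_+\,d(Q\otimes Q).$$

Now take $x$ to be the true path and $x'$ a conditionally independent copy given $\mathcal Y_t$. Both have the same joint law with the observations. Call $j$ *good* if $G_j(2R,a)$ occurs and both paths are within $R$ of $Z$ at times $j-1$ and $j$. For good $j$ we have $B_j/A_j\ge a^4$. Each $j$ is bad with probability at most $5\delta$. By Markov's inequality, at least $m/2$ indices are good outside an event of probability $10\delta$. ∎

*Proof of Theorem 2.* A histogram is supported within $R$ of $Z_t$, so (ii) implies (i). The inequality
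$$(|\rho(X_t)-\widehat S_t|-R)_+\le(|\rho(X_t)-S_t|-R)_++|S_t-\widehat S_t|$$
shows that (iv) implies (iii). Steps 1–3 prove that (i) implies (ii), and Step 4 proves that (iii) implies (iv).

*Step 1: restarting the filter in a moving tube.* Fix $0<\delta<1/2$ and make the following choices in order.

1. Take a $\delta$-tracker $(Z^0,R_0)$, and $a$ with $\inf_t\mathbf P(G_t(2R_0,a))\ge1-\delta$. Put $M=4/(a^2\delta)$.
2. Apply Lemma 1 with a $\delta/(40M)$-tracker to find $m$ with $\sup_\tau\mathbf E\beta_{\tau,\tau+m}\le\delta/M$.
3. Take a $\delta/(mM)$-tracker $(Z,R)$.

Let $t\ge m+2$ and $\tau=t-m$. Define
$$\mathcal B_j=Z_j^0+[-R_0,R_0]^d,\qquad\mathcal T=\mathcal B_\tau\times\prod_{j=\tau+1}^t\big(Z_j+[-R,R]^d\big),\qquad I=\int_{\mathcal T}\Lambda .$$
Let $\widetilde\pi_t$ be the last marginal of the density $1_{\mathcal T}\Lambda/I$, or any fixed law if $I=0$. We claim that
$$\mathbf E\|\pi_t-\widetilde\pi_t\|_1\le25\delta.\tag{4.4}$$

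By Markov's inequality, $\pi_{\tau-1}(\mathcal B_{\tau-1})\ge1/2$ outside probability $2\delta$. Also $k\ge a$ on $\mathcal B_{\tau-1}\times\mathcal B_\tau$ outside probability $3\delta$, since this holds when $X_{\tau-1}\in\mathcal B_{\tau-1}$, $X_\tau\in\mathcal B_\tau$ and $G_\tau(2R_0,a)$ occurs. Together these give $p_\tau\ge a/2$ on $\mathcal B_\tau$.

Conditioning on $X_{\tau-1}$ and $\mathcal Y_{\tau-1}$ shows that $\mathbf E[p_\tau(X_\tau)/k(X_{\tau-1},X_\tau)]\le1$. Hence $\mathbf P(p_\tau(X_\tau)>1/(a\delta))\le2\delta$. Another use of Markov's inequality gives, outside probability $6\delta$,
$$Q\big(x_\tau\in\mathcal B_\tau,\ p_\tau(x_\tau)\le1/(a\delta)\big)\ge1/2 .$$

Thus, on a $\mathcal Y_t$-measurable event of probability at least $1-11\delta$, the function $u=1_{\mathcal B_\tau}(x_\tau)/p_\tau(x_\tau)$ satisfies $u\le2/a$ and $Q(u)\ge a\delta/2$. On this event, $Q'=uQ/Q(u)$ has a density with respect to $Q$ that depends only on $x_\tau$ and is at most $M$. Its last marginal is therefore within $M\beta_{\tau,t}$ of $\pi_t$.

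Conditioning $Q'$ on $\mathcal T$ produces the density $1_{\mathcal T}\Lambda/I$, and moves $Q'$ by at most
$$2Q'(\mathcal T^c)\le2M\sum_{j=\tau+1}^tQ(|x_j-Z_j|>R).$$
If $I=0$ then $Q'(\mathcal T^c)=1$ and the bound is trivial. Taking expectations gives $22\delta+\delta+2\delta$, which is (4.4).

*Step 2: computing the restarted filter.* Put $r=2\max(R_0,R)$. Choose $a_1$ with $\inf_j\mathbf P(G_j(r,a_1))\ge1-\delta/(m+1)$, and put $b=a_1^{2m+1}$. Write $X=(X_\tau,\dots,X_t)$.

For each $\eta>0$ there is a feedforward network $\Lambda_\eta\ge0$ of $(x,Y_\tau,\dots,Y_t)$, the same for every $t$, such that outside probability $4\delta$,
$$X\in\mathcal T,\qquad\Lambda(X)\ge b,\qquad\sup_{\mathcal T}\Lambda\le1/b,\qquad\sup_{\mathcal T}|\Lambda-\Lambda_\eta|\le\eta.\tag{4.5}$$
Indeed, the first statement fails with probability at most $2\delta$, and it places all of $\mathcal T$ within $r$ of $X$. The events $G_j(r,a_1)$, $\tau\le j\le t$, give the next two statements at a further cost $\delta$. By tameness, at a further cost $\delta$, all $2m+1$ factors of $\Lambda$ are approximated on $\mathcal T$ as closely as desired. These factors lie in $[0,1/a_1]$, so (N1) approximates their product.

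We use (4.5) twice. First take $\eta=b/4$, and let $L>0$ be a Lipschitz constant of $\Lambda_{b/4}$. On the event (4.5), we have $\Lambda\ge b/4$ at all points of $\mathcal T$ within $b/(4L)$ of $X$. Hence, outside probability $4\delta$,
$$I\ge c:=\tfrac b4\min\{b/(4L),R_0,R\}^{(m+1)d}.$$
Neither $c$ nor the volume $v$ of $\mathcal T$ depends on $t$.

Next take $\eta=\delta c/(2v)$. Partition each cube of $\mathcal T$ into congruent cubes so small that $\Lambda_\eta$ varies by at most $\eta$ on each product cell. Let $\overline\Lambda$ be the step function given by the values of $\Lambda_\eta$ at the cell centres. Outside probability $8\delta$,
$$\int_{\mathcal T}|\Lambda-\overline\Lambda|\le2\eta v\le\delta I .$$
The normalised versions of $\Lambda$ and $\overline\Lambda$ then differ by at most $2\delta$ in $L^1$.

Consider the vector of masses that $\overline\Lambda$ assigns to the cells of the last cube. It is a fixed linear function of finitely many values of $\Lambda_\eta$, taken at fixed offsets from $(Z^0_\tau,Z_{\tau+1},\dots,Z_t)$. By (N2) it is an RNN output. On the event just described, it is nonnegative and its sum lies in $[c/2,\,2v/b]$. Normalisation is continuous on this compact set. By (N1) and (N4), a network performs it with $\ell^1$ error at most $\delta$ there, and returns a probability vector everywhere. The resulting histogram satisfies
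$$\mathbf E\|\pi_t-\widehat\pi_t\|_1\le25\delta+16\delta+2\delta+\delta=44\delta,\qquad t\ge m+2 .$$

*Step 3: the initial times.* Step 2 works for every sufficiently fine partition. For $1\le t\le m+1$, the law $\pi_t$ has a density, and its mean mass outside $Z_t+[-R,R]^d$ is at most $\delta$. Cell averages of a density converge in $L^1$ as the mesh shrinks. By dominated convergence, a fine enough partition therefore carries a histogram within $3\delta$ of $\pi_t$ in mean, at each of these finitely many times.

Its weights are measurable functions of $Y_1,\dots,Y_t$. Approximate them by (N1) and (N4), and switch them in at time $t$ by (N3). This proves (ii).

*Step 4: conditional statistics.* Take $(Z',R')$ from (iii) at level $\delta$, and let $[\,\cdot\,]$ denote componentwise clipping to $[-R',R']$. Then
$$\rho(X_t)=Z'_t+[\rho(X_t)-Z'_t]+\Delta_t,\qquad\|\Delta_t\|_2\le\delta .$$
So $\rho(X_t)-S_t$ is a term bounded by $2R'$ plus a term of norm at most $2\delta$. Since $\delta$ is arbitrary, the optimal errors are uniformly square integrable.

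By tameness, there is a network $\widehat\rho$ such that $\varphi_t(x)=[\widehat\rho(x)-Z_t']$ satisfies $\|\varphi_t(X_t)-[\rho(X_t)-Z_t']\|_2\le\delta$ for all $t$. Hence
$$\|S_t-Z_t'-\pi_t(\varphi_t)\|_2\le2\delta.$$

A histogram network of accuracy $\epsilon$ gives $\|\pi_t(\varphi_t)-\widehat\pi_t(\varphi_t)\|_2\le R'\sqrt{2\epsilon}$, which we make at most $\delta$. The functions $\varphi_t$ share a Lipschitz constant. After subdividing the cells, $\widehat\pi_t(\varphi_t)$ is therefore within $\delta$ of $\sum_iw_t^i\varphi_t(Z_t+\xi_i)$, where the $\xi_i$ are the cell centres. This sum is a fixed continuous function of bounded RNN outputs, so (N1) approximates it within $\delta$. Adding $Z_t'$ gives (3.1) with error $5\delta$. ∎

### 4.3 Discussion

**Practical consequences**: The construction suggests a two-part design. An observer follows the large-scale motion of the signal, and a finite-memory network adds a bounded correction. The correction is never fed back, so its errors cannot accumulate.

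This also avoids a delicate step in Bishop and Bonilla (2023), where contraction is passed from the filter to the network by comparing one-step Lipschitz constants. When those constants exceed one, the comparison does not give contraction of long compositions. Our proofs do not use that step or their theorem.

**Limitations**: These are existence results in exact arithmetic, and they say nothing about training. For unstable signals the hidden states are necessarily unbounded. The two theorems are complementary, since Theorem 2 needs a transition density and Theorem 1 does not. Condition (i) must still be checked for a given model, which we do next for a broad class.

### 4.4 Unstable Signals: An Additive-Noise Case Study

Let $\mathcal N$ be the class of maps that are uniform limits, on the whole space, of feedforward ReLU networks. It contains affine maps, tanh networks and continuous functions vanishing at infinity, and it is closed under sums and compositions. It does not contain $\sin x$. Consider
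$$X_t=f(X_{t-1})+V_t,\qquad Y_t=h(X_t)+W_t,\tag{4.6}$$
where $X_0$ and the i.i.d. sequences $(V_t)$, $(W_t)$ are independent and square integrable. A matrix pair $(F,H)$ is *detectable* if $F-\Gamma H$ has spectral radius below one for some $\Gamma$.

**Corollary 1.** *Let $f,h\in\mathcal N$, and let the noises have continuous densities $p_V>0$ and $p_W\ge0$. Suppose that*
$$f(x)-Fx-\phi(Hx)\qquad\text{and}\qquad h(x)-Hx$$
*are bounded, for some $\phi\in\mathcal N$ and some detectable pair $(F,H)$. Then Theorem 2(ii) holds, and $\pi_t(\rho)$ is time-uniformly approximable for every $\rho\in\mathcal N$.*

*If in addition $f,h$ are ReLU networks and $X_0,V_t,W_t$ are nondegenerate Gaussians, then for $\rho(x)=x$ and $\epsilon\le1/2$, the bound (3.1) is attained with at most $\epsilon^{-C}$ units. The constant $C$ depends only on the model.*

When $h(x)=x$, every $f\in\mathcal N$ qualifies, with $F=0$ and $\phi=f$.

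*Proof.* Here $k(x,x')=p_V(x'-f(x))$ and $g(x',y)=p_W(y-h(x'))$. Every member of $\mathcal N$ is within a constant of a Lipschitz map. So on $U_t(R)$ the two residuals are bounded by $|V_t|+C(1+R)$ and $|W_t|+C(1+R)$. With high probability they lie in fixed compact sets, where both densities are bounded and $p_V$ is bounded below. Moreover, $g(X_t,Y_t)=p_W(W_t)$ is almost surely positive, with a law independent of $t$. Composing uniform approximations of $f,h$ with approximations of $p_V,p_W$ on compact sets shows tameness. Thus Assumption 2 holds.

We may take $\phi$ to be a network. Consider the output-injection observer (cf. Krener and Isidori, 1983)
$$Z_{t+1}=FZ_t+\phi(Y_t)+\Gamma(Y_t-HZ_t),\qquad Z_1=0 .$$
It is an RNN by (N2). Its error $E_t=X_t-Z_t$ obeys
$$E_{t+1}=(F-\Gamma H)E_t+\Delta_t,\qquad|\Delta_t|\le C(1+|W_t|+|V_{t+1}|).$$
So $|E_t|$ is dominated by a geometrically weighted sum of uniformly square-integrable variables, and is itself uniformly square integrable. This gives (i). It also gives (iii), with output $\widehat\rho(Z_t)$ for any network $\widehat\rho$ within a constant of $\rho$. Theorem 2 proves the first assertion.

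For the size bound, call a quantity *polynomial* if it is at most $\delta^{-C}$. The errors $E_t$ are now uniformly sub-Gaussian. At any level $\delta'\le1/2$, the same observer is a $\delta'$-tracker with radius $R=O(\sqrt{\log(1/\delta')})$. The Gaussian densities then allow $a=(\delta')^{C}$ in $G_t(2R,a)$. Hence, in Step 1, $M$ and $m$ are polynomial, and we may take $R_0\le R=C\sqrt{\log(1/\delta)}$.

For $t\le m+1$, use instead the tube over times $0,\dots,t$, with $Z_0=0$. Take $\Lambda$ to be the prior density times all transition and observation densities. Normalising on this tube simply conditions the true smoothing law, so (4.4) again holds.

We replace Step 2 by a computation with logarithms. Outside probability $O(\delta)$, the true path is in the tube and all noises in the window are $O(R)$. All residuals on the tube are then $O(R)$, and networks compute them exactly. Each of the $O(m)$ terms of $\log\Lambda$ is a quadratic in a residual, and is $O(R)$-Lipschitz on the tube.

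Use mesh $\delta/(mR)$, so that the number $n$ of cells per cube is polynomial. Write each quadratic in terms of squares of affine forms, and interpolate it to accuracy $\delta/m$. This takes polynomially many units. It changes $\log\Lambda$ uniformly by $O(\delta)$, and hence changes the normalised density by $O(\delta)$ in $L^1$.

Since $\Lambda$ is a chain product, the log-masses of the last cells follow from a forward recursion
$$\ell_j(i)=\log\sum_{i'}\exp\big(\ell_{j-1}(i')+c_j(i',i)\big),$$
where $c_j$ is the computed value of $\log(kg)$ at the cell centres. This uses $O(mn^2)$ evaluations of
$$\log(e^u+e^v)=\max(u,v)+\log(1+e^{-|u-v|}).$$
That map is 1-Lipschitz for the maximum norm, and is uniformly within $\eta$ of a network with $O(1/\eta)$ units. With $\eta=\delta/(mn)$ the accumulated error is $O(\delta)$.

Normalise in the same way, exponentiate on $(-\infty,0]$ to accuracy $\delta/n$, and apply $\Pi$. The clock selects among the $m+2$ versions of this computation. We obtain a polynomial-size histogram network with error $O(\delta)$ at all times.

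Its mean $Z_t+\sum_iw^i_t\xi_i$ is a linear function of its output. It differs from $S_t$ by at most
$$R\,\|\pi_t-\widehat\pi_t\|_1+\mathbf E[(|E_t|-R)_+\mid\mathcal Y_t],$$
which has $L^2$ norm $O(\sqrt{\delta\log(1/\delta)})$. Take $\delta=c\epsilon^3$ with $c$ small. ∎

For linear-Gaussian models, singular signal noise can also be allowed.

**Corollary 2.** *In (4.6), let $f(x)=Fx$ and $h(x)=Hx$. Let $X_0$ be Gaussian, and let the noises be centred Gaussians with covariances $\Sigma_V\ge0$ and $\Sigma_W>0$. If $(F,H)$ is detectable and $(F,\Sigma_V^{1/2})$ is stabilisable, then the Kalman mean and covariance $(\overline X_t,\mathbf C_t)$ are time-uniformly approximable, whatever the spectral radius of $F$.*

*Proof.* Under these conditions $\mathbf C_t\to\mathbf C_\infty$, and the error of the steady-state Kalman filter $Z_t$ has second-moment matrix tending to $\mathbf C_\infty$ (Anderson and Moore, 1979, Chapter 4). By orthogonality, in the Euclidean norm,
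$$\mathbf E\|\overline X_t-Z_t\|^2=\mathbf E\|X_t-Z_t\|^2-\operatorname{tr}\mathbf C_t\to0.$$
By (N2), the pair $(Z_t,\mathbf C_\infty)$ is exactly an RNN output. Correct the finitely many inaccurate times using (N1) and (N3). ∎

The obstruction described by Bishop and Bonilla (2023) for unstable signals concerns representing $y$ by $\sigma(y+b)-b$. It disappears with the exact representation in (N2).

## 5 EXAMPLES

Consider first $X_t=\alpha X_{t-1}+V_t$ and $Y_t=X_t+W_t$, with Gaussian prior and noises. Bishop and Bonilla (2023) use $\alpha=1.001$ to illustrate the accumulation of error in trained networks. Corollary 1 gives time-uniform approximation for every real $\alpha$, so this accumulation is not a limitation of the network class. The same holds for the nonlinear drift $\alpha|x|-\tanh x$, with Student noises of finite variance.

Our second example shows that nondegeneracy matters. In (4.6), take $X_0=5$ and
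$$f(x)=\rho(x)=\max(-1,\min(x,1)),\qquad h(x)=\min\big(1,(4.5-|x|)_+\big).$$
Let $V_t$ have a smooth even density supported in $\{3.5\le|v|\le4.5\}$. Let $W_t$ have finite variance and a smooth density that is positive exactly on $\bigcup_{j\in\mathbb Z}(2j,2j+1)$.

Then $f(X_t)=\operatorname{sign}V_t$. The signal is bounded, and it reaches its invariant law in two steps from any starting point. The variables $h(X_t)$ record whether the sign has changed, so they are independent fair bits. Hence the $Y_t$ are i.i.d., with a continuous density that is positive off the integers. Since $\lfloor Y_t\rfloor$ has the parity of $h(X_t)$,
$$S_t=(-1)^{\lfloor Y_t\rfloor}S_{t-1},\qquad S_0=1 .$$

**Theorem 3.** *In this model, for every $N$ there is $p>0$ such that every RNN with $N$ hidden units satisfies*
$$\mathbf E|S_t-\widehat S_t|^2\ge1-(1-p)^{\lfloor t/(N+1)\rfloor}.$$

*Proof.* Put $n=N+1$. Let $\Phi_{\mathbf s}(y)\in\mathbb R^N$ be the hidden state reached from $\mathbf s$ after the inputs $y\in\mathbb R^n$. Its computation involves $Nn$ ReLU evaluations. Once the on/off pattern of the earlier evaluations is fixed, the argument of the next is affine in $y$. So there are at most $2^{Nn}$ hyperplanes such that $\Phi_{\mathbf s}$ is affine on every cube meeting none of them.

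Consider the $\ell^n$ cubes $z+[-\frac12,\frac12]^n$ with $z\in\{1,\dots,\ell\}^n$. A hyperplane meets at most $(n+1)\ell^{n-1}$ of them, as one sees by counting along the coordinate with its largest coefficient. Fix $\ell>(n+1)2^{Nn}$. Then $\Phi_{\mathbf s}$ is affine on one of the cubes, with centre $z$ say. As $n>N$, its linear part has a kernel vector $v$ with $|v|=v_i=1$ for some $i$. Let
$$A=z+\big\{u:\ u_i\in[-\tfrac3{32},-\tfrac1{32}],\ \ u_j\in[\tfrac7{32},\tfrac9{32}]\text{ for }j\ne i\big\}.$$

For $y\in A$, the points $y$ and $y+v/8$ lie in the cube and give the same hidden state. They give opposite values of $\chi(y)=(-1)^{\sum_j\lfloor y_j\rfloor}$. All their coordinates lie in $[0,\ell+1]$, at distance at least $1/32$ from the integers. So the density of $\mathbf Y=(Y_{t+1},\dots,Y_{t+n})$ at these points is at least some $c>0$ depending only on $N$.

Subtract $c$ from this density on $A\cup(A+v/8)$. The subtracted part contributes zero to the following integral, so for every measurable $|\varphi|\le1$ and every $\mathbf s$,
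$$\big|\mathbf E[\chi(\mathbf Y)\,\varphi(\Phi_{\mathbf s}(\mathbf Y))]\big|\le1-p,\qquad p=2c\,16^{-n}.$$

Let $a_t=\sup_{|\varphi|\le1}\mathbf E[S_t\varphi(\mathbf s_t)]=\mathbf E\big|\mathbf E[S_t\mid\mathbf s_t]\big|$. We have $S_{t+n}=\chi(\mathbf Y)S_t$, and $\mathbf Y$ is independent of $(S_t,\mathbf s_t)$. Hence $a_{t+n}\le(1-p)a_t$. Finally, $\widehat S_t$ is a function of $\mathbf s_t$, so
$$\mathbf E|S_t-\widehat S_t|^2\ge1-\mathbf E\big[\mathbf E[S_t\mid\mathbf s_t]^2\big]\ge1-a_t.\qquad∎$$

Asymptotically, then, no network does better than the constant zero. This model satisfies Theorem 1(c) except for the positivity of $g$. It satisfies conditions (i) and (iii) of Theorem 2, and all of Assumption 2 except the lower bound on $k$. Neither nondegeneracy condition can therefore be deleted.

## 6 CONCLUSION

For models with regular, locally nondegenerate densities, recurrent networks approximate the Bayesian filter uniformly in time exactly when they can keep the signal within bounded distance with high probability. Finite dimensionality, contraction and stationarity need not be assumed, and unstable signals are allowed. Ergodicity of the signal suffices when the likelihood is positive, but can fail to suffice when the likelihood has zeros. Optimal network sizes, and guarantees for trained networks, are not settled here.

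## References

Anderson, B. D. O. and Moore, J. B. (1979). *Optimal Filtering*. Prentice-Hall.

Andrieu, V., Bernard, P., Brivadis, L., Praly, L. and Wolf, C. (2026). Provable state estimation with recurrent models. arXiv:2611.09217.

Bishop, A. N. (2022). Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.

Bishop, A. N. and Bonilla, E. V. (2023). Recurrent neural networks and universal approximation of Bayesian filters. *AISTATS*, PMLR 206:6956–6967. arXiv:2211.00335.

Chen, X., Tao, Y., Xu, W. and Yau, S. S.-T. (2023). Recurrent neural networks are universal approximators with stochastic inputs. *IEEE Trans. Neural Netw. Learn. Syst.* 34:7992–8006.

Douc, R., Gassiat, E., Landelle, B. and Moulines, E. (2010). Forgetting of the initial distribution for nonergodic hidden Markov chains. *Ann. Appl. Probab.* 20.

Feng, P. and Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

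Gonon, L. and Ortega, J.-P. (2020). Reservoir computing universality with stochastic inputs. *IEEE Trans. Neural Netw. Learn. Syst.* 31:100–112.

Heine, K. and Crisan, D. (2008). Uniform approximations of discrete-time filters. *Adv. Appl. Probab.* 40.

Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *Ann. Probab.* 3.

Kleptsyna, M. L. and Veretennikov, A. Yu. (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* 141.

Krener, A. J. and Isidori, A. (1983). Linearization by output injection and nonlinear observers. *Systems Control Lett.* 3.

Leshno, M., Lin, V. Ya., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

Lo, J. T.-H. (1994). Synthetic approach to optimal filtering. *IEEE Trans. Neural Netw.* 5.

Oudjane, N. and Rubenthaler, S. (2005). Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals. *Stoch. Anal. Appl.* 23.

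Park, S. and Tu, S. (2026). Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956.

Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. System Sci.* 50.

Sun, Z., Chen, X. and Yau, S. S.-T. Recurrent neural network spectral method and its application in stable filtering problems. Author manuscript.

van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. *Ann. Probab.* 37:1876–1925.
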